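\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rg}{\mathrm{R}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Social Welfare in Bandits via Squared Gaps:\\ A Short Analysis of Welfarist-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash regret and $p$-mean regret judge a bandit algorithm by a geometric or power mean of its expected rewards. Sarkar, Pandey and Ray Chowdhury bounded both for Welfarist-UCB, which explores uniformly until a data-dependent time and then runs UCB. Their proof locates this time, estimates the welfare of each phase, and splits into cases on $p$ and on the size of the best mean.

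We give a short proof that needs none of these steps. The squared gaps of the arms pulled after the first pass have a small sum, and no round has very small expected reward. One inequality for power means turns these two facts into the regret bound for every $p$. The bound is explicit and saves a factor $|p|$ when $p<-1$. For every $p\le 0$, it is sharp for this algorithm up to absolute constants.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner pulls one of $k$ arms in each of $T$ rounds and competes with the best mean reward $\mu^*$. Average regret compares $\mu^*$ with the arithmetic mean of the expected rewards. If each round serves a different person, this measure lets the learner sacrifice some people for the benefit of the rest. \citet{barman} therefore replaced the arithmetic mean by the geometric mean, which gives Nash regret. \citet{krishna} passed to general power means, which give $p$-mean regret.

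\citet{source} introduced Welfarist-UCB and bounded both regrets for sub-Gaussian rewards with non-negative means. Their analysis follows the two phases of the algorithm. It bounds the length of the exploration phase from both sides, estimates the welfare of each phase, and recombines the estimates. The recombination is done once for the geometric mean and again for negative powers. It uses three numerical inequalities and, each time, a separate case for small $\mu^*$.

We reprove their theorems for the same algorithm. Our contributions are as follows.
\begin{enumerate}
\item We observe that the exploration phase already obeys the basic UCB inequality: the gap of the pulled arm is at most a fixed multiple of its confidence width. One bound on the sum of squared gaps thus covers both phases, and the switching time is never estimated.
\item We bound the shortfall of a power mean by the root mean square of the individual shortfalls, given a lower bound on the entries. This treats Nash regret and all negative $p$ together, with no case split on $\mu^*$.
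\item The resulting bound has the right dependence on $k$ and $p$ for this algorithm when $p\le0$; see Table~\ref{tab}.
\end{enumerate}
Section~\ref{sec:proof} contains the whole proof. Appendix~\ref{app:related} discusses later work and the origins of the ideas we use. Appendix~\ref{app:examples} contains examples showing sharpness, on which the proof does not depend.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Reference & $p\ge0$ & fixed $p\in(-1,0)$ & $p\le-1$\\
\midrule
\citet{source} & $\sqrt{\log k}$ & $k^{|p|/2}$ & $|p|\,k^{|p|/2}$\\
This paper & $\sqrt{\log k}$ & $k^{|p|/2}$ & $k^{|p|/2}$\\
\bottomrule
\end{tabular}
\caption{Order of the regret bounds for Welfarist-UCB, in units of $\sigma\sqrt{k\log T/T}$.}
\label{tab}
\end{table}

\section{Preliminaries}

There are $k\ge2$ arms. Arm $i$ yields independent, identically distributed rewards $Y$ with mean $\mu_i\ge0$. They are $\sigma$-sub-Gaussian for a known $\sigma>0$, meaning that $\E e^{s(Y-\mu_i)}\le e^{\sigma^2s^2/2}$ for all real $s$. Hence the average of $n$ of them differs from $\mu_i$ by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/(2\sigma^2)}$ (Hoeffding's inequality).

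Fix an optimal arm $i^*$, write $\mu^*=\mu_{i^*}$, and let $\Delta_i=\mu^*-\mu_i$ be the gap of arm $i$. We assume $\mu^*>0$, since otherwise there is no regret. Logarithms are natural.

For $x\in[0,\infty)^T$, the power means are
\[
M_p(x)=\Big(\frac1T\sum_{t=1}^T x_t^p\Big)^{1/p}\quad(p\ne0),
\qquad M_0(x)=\Big(\prod_{t=1}^T x_t\Big)^{1/T},
\]
with $M_p(x)=0$ if $p<0$ and some $x_t=0$. They are homogeneous in $x$, and non-decreasing in $p$ and in each $x_t$. If $I_t$ is the arm pulled in round $t$, the $p$-mean regret is
\[
\Rg^p_T=\mu^*-M_p\big(\E[\mu_{I_1}],\dots,\E[\mu_{I_T}]\big).
\]
The Nash regret is $\Rg^0_T$. Throughout, we write
\[
q=\max\{0,-p\},\qquad a=\max\{1,q\},\qquad
\lambda=\int_1^k s^{q-1}\,ds=
\begin{cases}\log k,&p\ge0,\\ (k^{|p|}-1)/|p|,&p<0.\end{cases}
\]
Note that $\lambda\ge\log2>2/3$.

\section{Algorithm and Results}

We first recall Welfarist-UCB \citep[Algorithm 1]{source}. Let $n_i$ and $\hmu_i$ be the number of pulls and the empirical mean of arm $i$ before the current round. The confidence width is
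\[
w(n)=\sqrt{8\sigma^2\log T/n},\qquad w(0)=+\infty .
\]

\paragraph{Phase I (Uniform Exploration):} Form a schedule $J_1,J_2,\dots$ by concatenating independent uniform permutations of the arms, called blocks. Pull $I_t=J_t$ until some arm $j$ passes the test
\begin{equation}\label{eq:test}
\hmu_j-w(n_j)>\sqrt{24}\,a\,w(n_j).
\end{equation}
The test is made before every round. It is equivalent to the original pair of conditions $\hmu_j>w(n_j)$ and $n_j>192a^2\sigma^2\log T/(\hmu_j-w(n_j))^2$.

\paragraph{Phase II (UCB):} In each remaining round, pull an arm that maximizes $\hmu_i+w(n_i)$.

The original pseudocode does not say how to choose among arms that have never been pulled. We take them in schedule order, which has the same law as breaking these ties uniformly at random. Thus $I_t=J_t$ for $t\le k$. All other ties are broken arbitrarily.

We call a horizon $T\ge2$ \emph{moderately large} if
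\begin{equation}\label{eq:large}
(\mu^*)^2\min\{1,k\lambda/T\}\le192\,\sigma^2\log T .
\end{equation}
This holds whenever $T\ge k\lambda(\mu^*/\sigma)^2$. For rewards in $[0,1]$ and $\sigma=1/2$, it holds for every $T\ge2$. The next two statements are the main results of \citet{source}.

\begin{theorem}[Nash regret]\label{thm:nash}
For moderately large $T$, Welfarist-UCB has
\[
\Rg^0_T=O\Big(\sigma\sqrt{k\log T\log k/T}\Big).
\]
\end{theorem}

\begin{theorem}[$p$-mean regret]\label{thm:p}
Fix $p\in\mathbb R$. For moderately large $T$, Welfarist-UCB has
\[
\Rg^p_T=
\begin{cases}
O\big(\sigma\sqrt{k\log T\log k/T}\big),&p\ge0,\\[2pt]
O\big(\max\{1,|p|\}\,\sigma k^{(|p|+1)/2}\sqrt{\log T/T}\big),&p<0.
\end{cases}
\]
The implied constant is absolute for $p\notin(-1,0)$, and is $O(|p|^{-1/2})$ for $p\in(-1,0)$.
\end{theorem}

We derive both from one bound that holds at every horizon.

\begin{theorem}[Explicit bound]\label{thm:main}
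For every $p\in\mathbb R$ and $T\ge2$, Welfarist-UCB has
\[
\Rg^p_T\le140\,\sigma\sqrt{\frac{a\lambda k\log T}{T}}+\frac{7\mu^*k\lambda}{T}.
\]
\end{theorem}

\begin{remark}[Comparison with the original statements]\label{rem:strength}
We have made explicit two points that \citet{source} leave implicit. Proposition~\ref{prop:sharp} shows that both are forced.

First, they ask for a moderately large $T$ without quantifying it, and use this to drop terms proportional to $\mu^*/T$. Our second term is needed up to a constant, so a condition such as \eqref{eq:large} cannot be avoided.

Second, the constant in Theorem~\ref{thm:p} must grow like $|p|^{-1/2}$ as $p\uparrow0$. This is consistent with \citet{hare}, who quote the result with a constant depending on $p$. Since $\lambda\le k^{q}\log k$, the factor $|p|^{-1/2}$ may also be replaced by $\sqrt{\log k}$.
\end{remark}

\begin{remark}[Tie-breaking]\label{rem:ties}
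If $(\mu^*)^2\le192\sigma^2\log T$, then on the event $\cE$ defined below no arm passes \eqref{eq:test} after a single pull. The first block then lies in Phase I. Our proof examines the run only on $\cE$, so in this case the theorems hold under \emph{every} tie-breaking rule. For larger $\mu^*$, Appendix~\ref{app:ties} shows that some convention is necessary.
\end{remark}

\section{Proof Techniques}\label{sec:proof}

If $T\le k$, Theorem~\ref{thm:main} follows from $\Rg^p_T\le\mu^*$. We therefore prove it for $T>k$.

Draw the first $T$ rewards of every arm in advance, independently of the schedule. Let $\cE$ be the event that, for all $i$ and all $1\le n\le T$, the average of the first $n$ rewards of arm $i$ is within $w(n)$ of $\mu_i$. Then $\cE$ is independent of the schedule. Hoeffding's inequality gives
\[
\Pr(\cE^c)\le kT\cdot2T^{-4}\le1/T.
\]
On $\cE$, an arm $i$ pulled in a round $t>k$ of Phase II satisfies the usual UCB inequality
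\begin{equation}\label{eq:ucb}
\Delta_i\le2w(n_i),
\end{equation}
because $\mu^*\le\hmu_{i^*}+w(n_{i^*})\le\hmu_i+w(n_i)\le\mu_i+2w(n_i)$.

We need two facts about the algorithm. The first uses that the test fails throughout Phase I.

\begin{lemma}[Squared gaps]\label{lem:squares}
On $\cE$, we have $\sum_{t=k+1}^T\Delta_{I_t}^2\le392\,a^2k\sigma^2\log T$.
\end{lemma}

\begin{proof}
We claim that $\Delta_i\le7a\,w(n_i)$ whenever arm $i$ is pulled in a round $t>k$. In Phase II this follows from \eqref{eq:ucb}. In Phase I, arm $i^*$ fails \eqref{eq:test}, and $n_{i^*}\ge n_i$ because $i$ has not yet been pulled in the current block. Hence
\[
\Delta_i\le\mu^*\le\hmu_{i^*}+w(n_{i^*})\le(2+\sqrt{24}\,a)\,w(n_{i^*})\le7a\,w(n_i).
\]
If arm $i$ is pulled $m\ge1$ times after round $k$, then $n_i=m$ at the last of these pulls. Its contribution to the sum is therefore $m\Delta_i^2\le49a^2m\,w(m)^2=392a^2\sigma^2\log T$.
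\end{proof}

The second fact uses that the test has been passed before Phase II.

\begin{lemma}[Reward floor]\label{lem:floor}
Let $K=3^{1/a}k$. Then $\E[\mu_{I_t}\mid\cE]\ge\mu^*/K$ for every $t\le T$.
\end{lemma}

\begin{proof}
All means are non-negative and $\Pr(J_t=i^*\mid\cE)=1/k$. So it suffices to show that $\mu_{I_t}\ge3^{-1/a}\mu^*$ on $\cE\cap\{J_t=i^*\}$. This is clear if $I_t=J_t$.

Otherwise $t>k$, and Phase I has ended because some arm $j$ passed \eqref{eq:test}, say after $n$ pulls. On $\cE$ this gives $\mu^*\ge\mu_j>\sqrt{24}\,a\,w(n)$. Counts differ by at most one during Phase I, so the arm $i=I_t$ has $n_i\ge\max\{1,n-1\}\ge n/2$. By \eqref{eq:ucb},
\[
\Delta_i\le\sqrt8\,w(n)\le\frac{\mu^*}{\sqrt3\,a}\le\frac{2\mu^*}{3a}.
\]
Finally, $1-\frac2{3a}\ge(1-\frac23)^{1/a}=3^{-1/a}$ by Bernoulli's inequality.
\end{proof}

The remaining step is deterministic.

\begin{lemma}[Power means and squared shortfalls]\label{lem:mean}
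Let $q\ge0$, $K\ge2$ and $x\in[1/K,1]^T$. Put $\Lambda=\int_1^Ks^{q-1}ds$ and $\delta=\big(\frac1T\sum_{t>k}(1-x_t)^2\big)^{1/2}$. Then
\[
1-M_{-q}(x)\le\frac{k\Lambda}{T}+\delta\sqrt{\frac{8\Lambda}{q+1}} .
\]
\end{lemma}

\begin{proof}
For $0\le u<1$, let
\[
\phi(u)=\int_0^u(1-s)^{-q-1}ds=u+\frac{q+1}{2}u^2+\frac{(q+1)(q+2)}{6}u^3+\cdots .
\]
This equals $((1-u)^{-q}-1)/q$ if $q>0$, and $-\log(1-u)$ if $q=0$. Hence $\phi(1-1/K)=\Lambda$. Moreover, with $r=1-M_{-q}(x)$, the definition of the power mean reads
\begin{equation}\label{eq:identity}
\phi(r)=\frac1T\sum_{t=1}^T\phi(1-x_t).
\end{equation}
The series has positive coefficients, so $(\phi(u)-u)/u^2$ is increasing. It starts at $(q+1)/2$, and it is at most $4\Lambda$ at $u=1-1/K\ge1/2$. Thus
\begin{equation}\label{eq:sandwich}
u+\frac{q+1}{2}u^2\le\phi(u)\le u+4\Lambda u^2\qquad\text{for }0\le u\le1-1/K .
\end{equation}
Apply the lower bound to the left side of \eqref{eq:identity}. On the right side, bound each of the first $k$ terms by $\Lambda$ and apply the upper bound to the others. Cauchy--Schwarz gives $\frac1T\sum_{t>k}(1-x_t)\le\delta$, so
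\[
r+\frac{q+1}{2}r^2\le\Big(\frac{k\Lambda}{T}+\delta\Big)+4\Lambda\delta^2 .
\]
Therefore $r\le k\Lambda/T+\delta$ or $\frac{q+1}{2}r^2\le4\Lambda\delta^2$. Either inequality implies the claim, since $8\Lambda\ge q+1$ by \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $x_t=\E[\mu_{I_t}\mid\cE]/\mu^*$. Then $\E[\mu_{I_t}]\ge(1-1/T)\mu^*x_t$. Since $p\ge-q$, homogeneity and monotonicity of power means give
\[
\Rg^p_T\le\mu^*\big(1-M_{-q}(x)\big)+\mu^*/T .
\]
By Lemma~\ref{lem:floor}, we may apply Lemma~\ref{lem:mean} with $K=ck$, where $c=3^{1/a}$. By Jensen's inequality and Lemma~\ref{lem:squares},
\[
(\mu^*\delta)^2=\frac1T\sum_{t>k}\big(\E[\Delta_{I_t}\mid\cE]\big)^2\le\frac{392\,a^2k\sigma^2\log T}{T}.
\]
Using $8\cdot392=56^2$ and $a\le q+1$, we obtain
\[
\Rg^p_T\le56\,\sigma\sqrt{\frac{a\Lambda k\log T}{T}}+\frac{\mu^*(k\Lambda+1)}{T}.
\]
To replace $\Lambda$ by $\lambda$, split its integral at $c$ and use $q\le a$:
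\[
\Lambda=\int_1^cs^{q-1}ds+c^q\lambda\le\frac{c^a-1}{a}+c^a\lambda\le2+3\lambda\le6\lambda .
\]
The theorem follows, as $56\sqrt6<140$ and $k\lambda>1$. \qed

\subsection{Proof of Theorems~\ref{thm:nash} and~\ref{thm:p}}

Since $\Rg^p_T\le\mu^*$, the second term in Theorem~\ref{thm:main} may be replaced by $7\mu^*\min\{1,k\lambda/T\}$. By \eqref{eq:large}, this is at most $7\sigma\sqrt{192\,k\lambda\log T/T}$. Hence
\[
\Rg^p_T=O\Big(\sigma\sqrt{a\lambda k\log T/T}\Big)
\]
with an absolute constant. For $p\ge0$ we have $a\lambda=\log k$. For $p<0$ we have $a\lambda\le k^{|p|}/\min\{1,|p|\}$. This proves both theorems, even without the factor $\max\{1,|p|\}$. \qed

\begin{remark}[Squared gaps versus gaps]
For small $\mu^*$, Phase I lasts on the order of $a^2k\sigma^2\log T/(\mu^*)^2$ rounds, with gaps as large as $\mu^*$. Summing the gaps leaves a factor $1/\mu^*$, which is why the original proof treats small $\mu^*$ separately. In the sum of squared gaps, $\mu^*$ cancels, and the two phases obey a bound of the same form.
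\end{remark}

\section{Conclusion}

The welfare guarantees of Welfarist-UCB follow from a bound on squared gaps and a floor on expected rewards, each read directly off the stopping test and the UCB inequality. Lemma~\ref{lem:mean} converts them into a regret bound for every $p$. That lemma does not refer to bandits, so it applies to any other algorithm with these two properties.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Welfare in Multi-Armed Bandits}
The algorithm, the good event and Theorems~\ref{thm:nash} and~\ref{thm:p} are due to \citet{source}. So is the idea, used in Lemma~\ref{lem:floor}, that the stopping test makes Phase II gaps a small fraction of $\mu^*$. Protecting early rounds by uniform exploration, which earns at least $\mu^*/k$ in expectation, goes back to \citet{barman}.

\paragraph{Later Analyses}
Three later papers study other algorithms. \citet{linear} carry the approach of \citet{source} to linear bandits, including the two-sided estimate of the exploration time.

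\citet{ghosh} studies a trajectory-wise Nash regret. That proof passes to logarithmic regret, which is \eqref{eq:identity} for $q=0$. It then bounds the switching time from both sides and treats the two phases separately.

\citet{hare} determine the minimax rate $\sigma\sqrt{k^{\max\{1,q\}}/T}$ for fixed $q>0$, up to logarithms. Their algorithm, UCB-HARE, uses a more elaborate exploration scheme and has a better dependence on $k$ than Welfarist-UCB. Their analysis linearizes twice, from regret to a penalty and from the penalty to pseudo-regret.

Passing to an additive penalty is therefore not new. Our simplification comes from keeping the quadratic terms in \eqref{eq:sandwich} and matching them with a squared-gap bound that also covers exploration.

\paragraph{Other Related Work}
The last-pull argument in Lemma~\ref{lem:squares} is the classical bound on the number of pulls of a suboptimal arm \citep{auer}. Bounding the sum of squared instantaneous regrets is standard in linear bandits \citep{dani}. Lemma~\ref{lem:mean} is in the spirit of \citet{cf}, who bound the difference between the arithmetic and geometric means by the variance divided by twice the smallest entry. Here their coefficient would be of order $k$, whereas Theorem~\ref{thm:nash} needs order $\log k$. The monotone quotient behind \eqref{eq:sandwich} is the device used in the usual proof of Bennett's inequality.

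\section{Proofs for the Remarks}\label{app:examples}

\subsection{Sharpness (Remark~\ref{rem:strength})}

\begin{proposition}\label{prop:sharp}
Let $p\le0$ and $T\ge2ak\lambda$. Run Welfarist-UCB on the instance in which one arm always pays $\mu^*$ and the others always pay $0$.
\begin{enumerate}
\item[(i)] For every $\mu^*>0$, we have $\Rg^p_T\ge\mu^*k\lambda/(2T)$.
\item[(ii)] For some $\mu^*\le a\sigma\sqrt{192\log T}$, we have $\Rg^p_T\ge3\sigma\sqrt{a\lambda k\log T/T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constant rewards are $\sigma$-sub-Gaussian. Suppose the algorithm always follows the schedule during the first $b$ blocks, where $1\le b\le T/(2ak\lambda)$. Each of these $bk\le T$ rounds has expected reward $\mu^*/k$.

Put $y=bk\lambda/T\le1/(2a)$ and $r=\Rg^p_T/\mu^*$. Since $\phi(1-1/k)=\lambda$, identity \eqref{eq:identity} with $x_t=\E[\mu_{I_t}]/\mu^*$ gives $\phi(r)\ge y$. On the other hand, $q+1\le2a$, so Bernoulli's inequality gives $(1-y/2)^{q+1}\ge1/2$. Therefore
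\[
\phi(y/2)\le(y/2)(1-y/2)^{-q-1}\le y.
\]
As $\phi$ is strictly increasing, $r\ge y/2$. That is, $\Rg^p_T\ge\mu^*bk\lambda/(2T)$.

For (i), take $b=1$. For (ii), take $b=\lfloor T/(2ak\lambda)\rfloor\ge T/(4ak\lambda)$ and $\mu^*=\sqrt{24}\,a\,w(b)$. No arm with at most $b$ pulls passes \eqref{eq:test}, so
\[
\Rg^p_T\ge\frac{ak\lambda\sigma\sqrt{192\,b\log T}}{2T}\ge\sqrt{12}\,\sigma\sqrt{\frac{a\lambda k\log T}{T}} .\qedhere
\]
\end{proof}

For $-1<p<0$, the instance in (ii) satisfies \eqref{eq:large}. Its regret divided by $\sigma k^{(|p|+1)/2}\sqrt{\log T/T}$ is at least $3\sqrt{(1-k^{-|p|})/|p|}$. This tends to $3|p|^{-1/2}$ as $k\to\infty$, so the constant in Theorem~\ref{thm:p} has the best possible order in this range.

\subsection{Ties among Unpulled Arms (Remark~\ref{rem:ties})}\label{app:ties}

Suppose that ties among unpulled arms went to the smallest label. Take $p=-1$, $k=2z$ and $T=2^{z-1}$, with $z$ large. Let arms $1,\dots,z$ always pay $0$, and let the others always pay $\mu^*=6w(1)$.

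Phase I ends at the first pull of a paying arm. If this happens by round $z$, the remaining zero arms occupy the following rounds up to and including round $z+1$. Hence
\[
\E[\mu_{I_{z+1}}]=\mu^*\Big/\binom{2z}{z}\le2^{-z}\mu^*.
\]
The harmonic mean of the expected rewards is then at most $T2^{-z}\mu^*=\mu^*/2$, so the regret is at least $\mu^*/2$. Yet \eqref{eq:large} holds, and the bounds in Theorems~\ref{thm:p} and~\ref{thm:main} are $o(\mu^*)$ as $z\to\infty$. Thus these ties cannot be broken arbitrarily for all values of $\mu^*$.

\end{document}
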